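\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\alb}{\bm{\alpha}}
\newcommand{\sgb}{\bm{\sigma}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Reals}{\mathbb{R}}

\title{Bounding the Risk of Ensembles\\ with One Induction and One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the risk bound for $L_p$-weighted ensembles due to
Fortier-Dubois, Laviolette, Marchand, Robitaille, and Roy. We first show that a
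single induction on the examples does the work usually divided among
McDiarmid's inequality, symmetrization, and the contraction lemma. We then
replace the union bounds over the norm of the weights and the number of voters
by the integral of an exponential. Beyond elementary facts, the proof uses only
Hoeffding's lemma for one bounded random variable. Moreover, it yields a stronger
bound, with no iterated logarithm and with a confidence term that does not
depend on the number of voters.
\end{abstract}

\section{Introduction}

A boosting algorithm looks at the data before deciding which voters to use, how
many to keep, and how large their weights should be. A guarantee for its output
must therefore cover all these choices at once. Following the margin analysis
of~\citet{sfbl-98}, \citet{kp-02} showed how to obtain such guarantees from the
Rademacher complexity of the voters. Take, for example, the main theorem
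of~\citet{flmrr-15}, which motivates their QuadBoost algorithm. It bounds the
risk of every weighted majority vote by its empirical surrogate loss, a
complexity term proportional to the $L_p$ norm of its weights, and two
logarithmic terms that pay for confidence and uniformity.

The published proof is brief because it quotes most of its ingredients. Written
in full, it needs McDiarmid's inequality~\citep{m-89}, symmetrization with a
ghost sample, the contraction lemma~\citep{lt-91}, the Rademacher complexity of
$L_p$ combinations, a union bound over a dyadic grid of norms, and another over
the number of voters. H\"older's inequality readily reduces the fourth
ingredient to the case $p=1$, but the probabilistic work lies in the other five.
Must the first three be proved separately? And do we need a grid at all?

The answer to both questions is no. The computation that proves one step of the
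contraction lemma can be applied directly to the deviation between true and
empirical risk, with no prior symmetrization. It produces a supermartingale with
bounded fluctuations, so the same induction also gives concentration. The result
is a bound on an exponential moment, which can be integrated over the norm of
the weights. One use of Markov's inequality then covers every ensemble and every
$p$.

\section{A Direct Proof of the Risk Bound}
\label{sect:proof}

We work in the setting of~\citet{flmrr-15}. An example is a pair $z=(x,y)$ in
$\Xcal\times\{-1,+1\}$, and the training set $S=(z_1,\ldots,z_m)$ consists of $m$
independent draws from a distribution $D$. The \emph{voters} form a nonempty
class $\Hcal$ of real-valued functions on $\Xcal$, which need not be bounded. The
class is \emph{symmetric} if $\Hcal=-\Hcal$. An \emph{ensemble} is a pair
$(\alb,\hb)$ with $\alb\in\Reals^n$ and $\hb\in\Hcal^n$ for some
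$n=\dim(\alb)\ge1$. Its \emph{margin function} is
$(x,y)\mapsto y\,\alb\cdot\hb(x)$.

Let $\sgb=(\sigma_1,\ldots,\sigma_m)$ be independent uniform signs, independent
of $S$. The \emph{Rademacher complexity} of a class $\Fcal$ of real-valued
functions of an example is
\[
\Rcal_m(\Fcal)\ \eqdef\ \E_{S,\sgb}\ \sup_{f\in\Fcal}\frac1m\sum_{i=1}^m\sigma_i f(z_i)\, ,
\]
and $\Rcal_m(\Hcal)$ is defined likewise with $h(x_i)$ in place of $f(z_i)$. As is
implicit in~\citep{flmrr-15}, the functions and suprema that we consider are taken
to be measurable. We write $I(\cdot)$ for the indicator of a predicate.

The one result that we quote is \emph{Hoeffding's lemma}~\citep{h-63}: if a
random variable $X$ takes its values in an interval of length $1$, then
$\E e^{\lambda X}\le e^{\lambda\E X+\lambda^2/8}$ for all $\lambda>0$.

Let $\phi:\Reals\to[0,1]$ be $\ell$-Lipschitz with $\ell>0$, so that
$|\phi(s)-\phi(t)|\le\ell|s-t|$ for all $s,t$. We want to control the total
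deviation $G_S(\Fcal)$ between the true and the observed losses, where
\[
\Delta_f(z)\ \eqdef\ \E_{z'\sim D}\phi(f(z'))-\phi(f(z))
\quad;\quad
G_S(\Fcal)\ \eqdef\ \sup_{f\in\Fcal}\sum_{i=1}^m\Delta_f(z_i)\, .
\]
The following lemma does so by trading each term $\Delta_f(z_i)$, in turn, for
$2\ell\sigma_i f(z_i)$.

\begin{lemma}\label{lem:moment}
For any class $\Fcal$ containing the zero function and any $\lambda>0$, we have
\[
\E_S e^{\lambda G_S(\Fcal)}\ \le\
\exp\left(2\lambda\ell m\Rcal_m(\Fcal)+\frac{m\lambda^2}{8}\right).
\]
\end{lemma}

\begin{proof}
For $0\le k\le m$, define the following function of $z_1,\ldots,z_k$:
\[
V_k\ \eqdef\ \E_{z_{k+1},\ldots,z_m,\,\sgb}\ \sup_{f\in\Fcal}
\bigg[\sum_{i\le k}\Delta_f(z_i)+\sum_{i>k}2\ell\sigma_i f(z_i)\bigg].
\]
Thus $V_0=2\ell m\Rcal_m(\Fcal)$ and $V_m=G_S(\Fcal)$. Since $0\in\Fcal$, every
supremum in this proof is at least $-1$, so all expectations exist in
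$(-\infty,+\infty]$ and may be taken in any order.

For $k\ge1$, the brackets defining $V_k$ and $V_{k-1}$ differ only in their $k$th
term. Freeze the other terms, call their sum $2a_f$, and write $(z,\sigma)$ for
$(z_k,\sigma_k)$. Then
\[
2a_f+\Delta_f(z)\ =\ \E_{z'}\big[a_f+\phi(f(z'))\big]+\big[a_f-\phi(f(z))\big]\, .
\]
Maximize the two halves separately, move the first supremum inside its
expectation, and rename $z'$ as $z$. This gives the first line of
\begin{align*}
\E_z\sup_f\big[2a_f+\Delta_f(z)\big]
&\le \E_z\sup_f\big[a_f+\phi(f(z))\big]+\E_z\sup_g\big[a_g-\phi(g(z))\big]\\
&\le \E_z\sup_{f,g}\big[a_f+a_g+\ell\,|f(z)-g(z)|\big]
   \qquad\text{($\phi$ is Lipschitz)}\\
&= \E_z\sup_{f,g}\big[a_f+a_g+\ell f(z)-\ell g(z)\big]
   \qquad\text{($f,g$ can be swapped)}\\
&= \E_{z,\sigma}\sup_f\big[2a_f+2\ell\sigma f(z)\big]\, .
\end{align*}
Averaging over the examples and signs of index $i>k$, we get
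$\E_{z_k}V_k\le V_{k-1}$.

Changing $z_k$ moves each $\Delta_f(z_k)$ by at most $1$. Hence, for fixed
$z_1,\ldots,z_{k-1}$ with $V_{k-1}<\infty$, the values of $V_k$ lie in an interval
of length $1$, and Hoeffding's lemma gives
\[
\E_{z_k}e^{\lambda V_k}\ \le\ e^{\lambda V_{k-1}+\lambda^2/8}\, .
\]
This is also true when $V_{k-1}=\infty$. Applying it for $k=m,\ldots,1$ completes
the proof.
\end{proof}

We now come to the risk bound. Equation~\eqref{eq:original} below is Theorem~1
of~\citet{flmrr-15}, with the same hypotheses and constants.
Equation~\eqref{eq:strong} is the stronger form that our proof delivers.

\begin{theorem}\label{thm:main}
Let $D$ be any distribution on $\Xcal\times\{-1,+1\}$ and $\Hcal$ any symmetric
class of voters. Let $\Lcal$ be any loss such that $\Lcal(t)\ge I(t\le0)$ for all
$t$ and such that $\phi\eqdef\min(\Lcal,1)$ is $\ell$-Lipschitz. For any
$\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$, every
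ensemble $(\alb,\hb)$ satisfies
\begin{equation}\label{eq:strong}
\E_{(x,y)\sim D}I(y\alb\cdot\hb(x)\le0)\ \le\
\frac1m\sum_{i=1}^m\Lcal(y_i\alb\cdot\hb(x_i))
+4\ell\|\alb\|_1\Rcal_m(\Hcal)+\sqrt{\frac1{2m}\log\frac2\delta}\, .
\end{equation}
On the same event, for every $p\in[1,+\infty]$ and every ensemble for which the
right-hand side is defined,
\begin{multline}\label{eq:original}
\E_{(x,y)\sim D}I(y\alb\cdot\hb(x)\le0)\ \le\
\frac1m\sum_{i=1}^m\Lcal(y_i\alb\cdot\hb(x_i))
+4\ell\dim(\alb)^{1-\frac1p}\|\alb\|_p\Rcal_m(\Hcal)\\
+\sqrt{\frac1{2m}\log\frac{\pi^2(\dim(\alb)+1)^2}{6\delta}}
+\sqrt{\frac1m\log\log_2\big[2\|\alb\|_p\big]}\, .
\end{multline}
\end{theorem}

The last term of Equation~\eqref{eq:original} is a real number only when
$\|\alb\|_p\ge1$, a restriction left implicit in~\citep{flmrr-15}.
Equation~\eqref{eq:strong} shows that this term can be deleted for all weight
vectors, including the smaller ones.

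\begin{proof}
We may assume that $\Rcal_m(\Hcal)<\infty$, since the bounds are otherwise trivial
(for $\alb=\mathbf 0$, because $\Lcal(0)\ge1$). Let
$c(\alb)\eqdef2\ell m\Rcal_m(\Hcal)\|\alb\|_1$. For $u>0$, let $\Fcal_u$ be the set
of margin functions of all ensembles, of any size, with $c(\alb)<u$. It contains
the zero function. Because $\Hcal$ is symmetric, every ensemble satisfies
\[
\sum_{i=1}^m\sigma_iy_i\,\alb\cdot\hb(x_i)\ \le\ \|\alb\|_1\,T\, ,
\quad\text{where}\quad
T\ \eqdef\ \sup_{h\in\Hcal}\sum_{i=1}^m\sigma_iy_ih(x_i)\ \ge\ 0\, .
\]
Given $S$, the $\sigma_iy_i$ are independent uniform signs, so
$\E T=m\Rcal_m(\Hcal)$. Consequently $2\ell m\Rcal_m(\Fcal_u)\le u$. (If
$\Rcal_m(\Hcal)=0$, this holds because $T=0$ almost surely.)

Set $\lambda\eqdef\sqrt{(8/m)\log(2/\delta)}$ and consider the single random
variable
\[
M_S\ \eqdef\ \int_0^\infty e^{\lambda G_S(\Fcal_u)}\;2\lambda e^{-2\lambda u}\,du\, .
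\]
By Tonelli's theorem\footnote{The strict inequality defining $\Fcal_u$ makes
$G_S(\Fcal_u)$ left-continuous in $u$, hence jointly measurable in $(S,u)$.} and
Lemma~\ref{lem:moment}, we have
\[
\E_S M_S\ \le\ e^{m\lambda^2/8}\int_0^\infty2\lambda e^{-\lambda u}\,du
\ =\ 2e^{m\lambda^2/8}\, .
\]
By Markov's inequality, $M_S\le(2/\delta)e^{m\lambda^2/8}$ with probability at
least $1-\delta$. Fix any such $S$ and any ensemble. Its margin function $f$
belongs to $\Fcal_u$ for all $u>c(\alb)$, so
\[
\frac2\delta\,e^{m\lambda^2/8}\ \ge\ M_S\ \ge\
e^{\lambda\sum_i\Delta_f(z_i)}\int_{c(\alb)}^\infty2\lambda e^{-2\lambda u}\,du
\ =\ e^{\lambda\left[\sum_i\Delta_f(z_i)-2c(\alb)\right]}\, .
\]
Taking logarithms and dividing by $\lambda m$, we find
\[
\frac1m\sum_{i=1}^m\Delta_f(z_i)\ \le\
\frac{2c(\alb)}m+\frac{\log(2/\delta)}{\lambda m}+\frac\lambda8
\ =\ 4\ell\|\alb\|_1\Rcal_m(\Hcal)+\sqrt{\frac1{2m}\log\frac2\delta}\, .
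\]
Since $I(t\le0)\le\phi(t)\le\Lcal(t)$, this proves Equation~\eqref{eq:strong}.
Finally, with $n=\dim(\alb)$, H\"older's inequality gives
$\|\alb\|_1\le n^{1-1/p}\|\alb\|_p$, and $2\le\pi^2(n+1)^2/6$.
Equation~\eqref{eq:original} follows, as its last term is nonnegative whenever it
is defined.
\end{proof}

The proof explains why uniformity is so cheap. For one fixed bound on the norm,
Lemma~\ref{lem:moment} requires only the coefficient $2\ell$, whereas the theorem
allows $4\ell$. The usual argument spends this factor of two on rounding the norm
to a power of two, and then pays again for the union bound. Here, the same factor
makes the weight $e^{-2\lambda u}$ decay faster than the moment bound
$e^{\lambda u}$ grows, and the only further cost is that $\delta$ becomes
$\delta/2$. The number of voters costs nothing, since each $\Fcal_u$ already
contains ensembles of every size.

Several of the ideas above have earlier sources. Removing an absolute value by
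swapping $f$ and $g$ is the key step of the contraction lemma in the form proved
by~\citet{mz-03}; see also~\citet{m-16}. The quantity $V_k$, with an observed past
and a randomly signed future, is an i.i.d.\ counterpart of the conditional
sequential Rademacher complexity that~\citet{rss-12} use as a potential in online
learning, where they also symmetrize one step at a time. Iterating Hoeffding's
lemma is the martingale method behind McDiarmid's inequality~\citep{m-89}. The
bound by $\|\alb\|_1T$ is the classical convex hull argument~\citep{kp-02}.
Integrating exponential moments before applying Markov's inequality is the method
of mixtures~\citep{r-70}, familiar from PAC-Bayesian theory, and \citet{kst-08}
already absorbed the cost of a union bound into a complexity term when deriving a
PAC-Bayesian bound. Our contribution is the merger of the three classical steps
in Lemma~\ref{lem:moment}, together with the mixture over the nested classes
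$\Fcal_u$. We are not aware of an earlier proof along these lines.

\section{Comparison with the Standard Proof}

The simplest earlier route to Equation~\eqref{eq:original} that we know is that
of~\citet[Theorems~1 and~2]{kp-02}, in the textbook form of~\citet{mrt-12}, as
adapted by~\citet{flmrr-15}. Recent expositions still treat concentration and
symmetrization as separate steps~\citep{bss-26}. Sharper margin bounds are
available for voters of finite VC dimension~\citep{hl-25} and for finite sets of
voters~\citep{ls-25}, but they have longer proofs and do not cover arbitrary
real-valued voters and Lipschitz losses.

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
Task & Standard proof & Section~\ref{sect:proof}\\
\midrule
Concentration & Induction along a Doob martingale & One induction on $V_k$\\
Introducing the signs & Ghost sample and random exchanges & (same induction)\\
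Removing the loss & Second induction, on the signs & (same induction)\\
Passing to the voters & Complexity of $L_p$ combinations & Convex hull bound and H\"older\\
All norms & Dyadic grid, rounding, union bound & One integral\\
All ensemble sizes & Second union bound & Not needed\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs when both start from Hoeffding's lemma.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} compares the two arguments from a common starting
point. The four-line computation in Lemma~\ref{lem:moment} is about as long as
the inductive step of the contraction lemma alone. The intermediate object of the
standard proof, the Rademacher complexity of the class of losses, never appears.

Note also that the rounding step of~\citep{kp-02,mrt-12} compares the empirical
losses at two neighbouring margins, which uses a nonincreasing loss. The clipped
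quadratic loss $\min((1-t)^2,1)$ of QuadBoost is not monotone, so that step needs
an adjustment before it applies. Our proof enlarges the class instead of
rescaling the loss, and uses no monotonicity of $\phi$. We have not treated the
variant with the empirical Rademacher complexity, which~\citet{flmrr-15} mention
without proof in a remark following their theorem.

\section{Conclusion}

We have derived the risk bound of~\citet{flmrr-15} from Hoeffding's lemma with
one induction and one integral, under the original hypotheses and with no loss in
the constants. The argument also shows that the iterated logarithm, and the
dependence of the confidence term on the number of voters, can both be removed. A
single inequality for the $L_1$ norm thus implies the bounds for all $L_p$ norms
on the same event.

\end{document}
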